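# A One-Step Recursion for Feasible Action Search via Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Gangrade, Pacchiano, Scott & Saligrama (2025) on FAST, a Thompson Sampling method that either finds a nearly safest point for unknown linear constraints or detects that they are infeasible.

The proof compares each action with the optimal one if the random perturbation is favourable, and with *the previous action* otherwise. This gives a one-step recursion for the suboptimality gaps, which contracts in both $\ell_1$ and $\ell_2$. The $\ell_1$ bound yields reliability and the stopping time $\widetilde O(d^3/\varepsilon^2M_*^2)$, where $M_*$ is the optimal safety margin. The $\ell_2$ bound yields the safety cost $\widetilde O(d^3/|M_*|)$, removing a term of order $1/\varepsilon$ from the original result.

## 1. Introduction

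Bandit methods that must never violate unknown linear constraints need a safe action to start from. The *feasible action search* (FAS) problem of Gangrade et al. (2025) asks how to find one from noisy measurements.

Concretely, let $\Phi_*\in\mathbb R^{m\times d}$ be unknown, let $M(a)=\min_i(\Phi_*a)^i$ be the safety margin of an action, and let $M_*$ be the largest margin over a convex domain. The learner must detect that $M_*<0$, or else certify an action of margin at least $(1-\varepsilon)M_*$. Theorem 9 of Gangrade et al. concerns the regime $\log(m/\delta)=o(d)$. It states that, with probability at least $1-\delta$, their method FAST answers correctly, with stopping time and safety cost

$$
\tau=\widetilde O\Big(\frac{d^3+d^2\log(m/\delta)}{\varepsilon^2M_*^2}\Big),\qquad
\mathbf S_\tau=\widetilde O\Big(\frac{d^3}{M_*}+\frac{d^{5/2}\sqrt{\log(m/\delta)}}{\varepsilon M_*}\Big)
\tag{1}
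$$

when $M_*>0$. When $M_*<0$, one substitutes $1$ for $\varepsilon$ and $|M_*|$ for $M_*$.

**Our Contributions.** We reprove this theorem for the same sampling rule, boundary and stopping rule (Theorem 8). Our version allows all $m$ and $\delta$, and drops the second term of the safety cost in (1). The only imported results are Ville's inequality and the standard confidence ellipsoid for least squares.

**Technical Novelty.** Let $g_t$ be the suboptimality gap in round $t$, let $x_t$ be the confidence width of the action played, and let $\chi_t$ indicate a favourable perturbation. The proof rests on the inequality

$$
g_t\le(1-\chi_t)\,g_{t-1}+\beta_t(x_{t-1}+x_t),
$$

where $\beta_t$ is a scale factor. Since $\chi_t$ is a fresh coin toss, the factor $1-\chi_t$ deletes a constant fraction of the gap sequence. The triangle inequality then bounds the norm of $g$ in terms of the norm of $x$.

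This argument replaces three parts of the original proof:

- the saddle-point comparison with a least favourable perturbation, conditioned on optimism (their Lemma 5);
- the passage from conditionally expected widths to realised widths (in their Lemma 7);
- the separate safety analysis through truncated widths and a further martingale (their Lemma 15).

### 1.1. Related Work

**Feasible Action Search.** The algorithm is due to Gangrade et al. (2025), and builds on the feasibility test of Gangrade et al. (2024). From the former we keep the observation that coupled noise raises all constraints at the optimum together, the form of the tracking inequality, and the deduction of reliability from it. We prove each of these below.

**Thompson Sampling (TS).** The standard frequentist analyses bound the gap by a conditionally expected width, using either unsaturated actions (Agrawal & Goyal, 2013) or convexity of the value function (Abeille & Lazaric, 2017). Recent alternatives need curved action sets (Abeille et al., 2025) or change the algorithm (Kitamura et al., 2026; Gopalan, 2026), and so do not cover FAST.

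**Looking Back.** The closest ideas to ours compare the present round with an earlier good round. Abeille & Lazaric (2017, §4) sketch this for optimistic rounds. Gangrade & Saligrama (2025) develop it for constrained bandits, looking back to the last unsaturated round and controlling the widths at these random times by a martingale lemma. We look back exactly one round, whether or not it was good. No random times then appear, and gaps and squared gaps are handled by the same calculation. We are not aware of an earlier use of this recursion.

**Squared Gaps.** Bounding a thresholded loss by a sum of squared gaps is a standard device (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Takeno & Iwazaki (2026) use it for Bayesian TS, in expectation.

## 2. Problem Definition and Background

**Notation.** We write $\|v\|_V=\sqrt{v^\top Vv}$, and $\Phi^i$ for row $i$ of $\Phi$. The simplex in $\mathbb R^m$ is $\Delta^m$. For a sequence $z$, let $\|z\|_{q,t}=(\sum_{s=1}^t|z_s|^q)^{1/q}$. Constants in $O(\cdot)$ are absolute, and $\widetilde O$ also hides logarithmic factors.

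**Setup.** The domain $\mathcal A\subset\mathbb R^d$ is known, compact and convex. Fix a maximiser $a_*\in\mathcal A$ of the concave function $M(a)=\min_i\Phi_*^ia$, and let $M_*=M(a_*)$. As in the original theorem, $M_*\ne0$.

**Play.** In round $t$ the learner chooses $a_t\in\mathcal A$ and observes $S_t=\Phi_*a_t+w_t$. The history before round $t$ is $\mathfrak H_{t-1}$. Adding the learner's randomness and choices in round $t$ gives $\mathfrak G_t$.

At a stopping time $\tau$, the learner gives an answer. If $M_*<0$, the *correct* answer is 'infeasible'. If $M_*>0$, it is any $a_{\mathsf{out}}\in\mathcal A$ and number $M_{\mathsf{out}}$ with $M(a_{\mathsf{out}})\ge M_{\mathsf{out}}\ge(1-\varepsilon)M_*$. The learner is $(\varepsilon,\delta)$-*reliable* if it answers correctly with probability at least $1-\delta$. Its *safety cost* is $\mathbf S_\tau$, where $\mathbf S_t=\sum_{s\le t}(-M(a_s))_+$.

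**Standard Assumptions.** All actions and all rows of $\Phi_*$ have Euclidean norm at most $1$, so $|M(a)|\le1$. The noise satisfies $\mathbb E[e^{u^\top w_t}\mid\mathfrak G_t]\le e^{\|u\|^2/2}$ for every $u\in\mathbb R^m$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\eta=\delta/5$.

### 2.1. Background

Ville's inequality (Ville, 1939) says that a nonnegative supermartingale started at $1$ ever reaches a level $z>0$ with probability at most $1/z$.

**Confidence Ellipsoids.** Define

$$
V_t=I+\sum_{s<t}a_sa_s^\top,\qquad \hat\Phi_t=\Big(\sum_{s<t}S_sa_s^\top\Big)V_t^{-1},\qquad x_t=\|a_t\|_{V_t^{-1}}.
$$

The following is Theorem 2 of Abbasi-Yadkori et al. (2011), applied to each row with failure probability $\eta/m$.

**Lemma 1.** *There is an event $\mathsf{Con}$ of probability at least $1-\eta$ on which, for all $t$ and $i$,*

$$\|\hat\Phi_t^i-\Phi_*^i\|_{V_t}\le1+\sqrt{2\log(m/\eta)+\log\det V_t}.$$

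We also use the elliptical potential lemma and a crude law of the iterated logarithm. Both are classical (see Abbasi-Yadkori et al., 2011; Howard et al., 2021), and §A gives their short proofs.

**Lemma 2.** *For all $t\ge1$, $\ \|x\|_{2,t}^2\le2\log\det V_{t+1}\le2d\log(et)$.*

**Lemma 3.** *Let $\mathrm{LIL}_t=\sqrt{4t\log(11\max(\log t,1)/\eta)}$. If $Z$ is a martingale with $Z_0=0$ and conditionally 1-subGaussian increments, then with probability at least $1-\eta$, $|Z_t|\le2\,\mathrm{LIL}_t$ for all $t\ge1$.*

## 3. Analysis of FAST via a One-Step Recursion

We first recall the method. For parameters $r\in\{1,2\}$ and $\pi\in[0.04,1]$, set

$$
B=\sqrt{3d},\qquad \omega_t=1+\frac1r\sqrt{2\log(2m/\eta)+\log\det V_t},\qquad \kappa=\frac{1+5B}{\min(\pi,1/2)}.
$$

**Algorithm 1** (FAST, Gangrade et al., 2025). For $t=1,2,\dots$:

1. Draw $\zeta_t$ uniformly from the sphere of radius $B$ in $\mathbb R^d$, independently of $\mathfrak H_{t-1}$. Set $\widetilde\Phi_t=\hat\Phi_t+\omega_t\mathbf 1_m\zeta_t^\top V_t^{-1/2}$.
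2. Play a maximiser $a_t\in\mathcal A$ of $\widetilde M_t(a)=\min_i\widetilde\Phi_t^ia$. Choose $\lambda_t\in\Delta^m$ with $\lambda_t^\top\widetilde\Phi_ta_t=\widetilde M_t(a_t)$, and then observe $S_t$.
3. Compute
$$
\mathscr T_t=\sum_{s\le t}\lambda_s^\top S_s,\quad \mathscr B_t=\kappa\omega_t\big(\|x\|_{1,t}+\mathrm{LIL}_t\big),\quad U_t=\frac{\mathscr T_t+\mathscr B_t}t,\quad L_t=\frac{\mathscr T_t-\mathscr B_t}t.
$$
4. If $U_t<0$, stop and answer 'infeasible'. If $U_t>0$ and $L_t>(1-\varepsilon)U_t$, stop and return $a_{\mathsf{out}}=\frac1t\sum_{s\le t}a_s$ and $M_{\mathsf{out}}=L_t$.

Ties are broken measurably. For the analysis, sampling continues after $\tau$, say with zero observation noise.

**The Parameters.** The radius printed by Gangrade et al. is $\omega_t$ with $r=2$. The confidence theorem they invoke justifies $r=1$ for 1-subGaussian noise, so we treat both. Their $\pi$ is an optimism rate, for which they derive $0.15(1-e^{-d/3})$ and report $0.28$ from simulation. Call the parameters *admissible* if any of the following holds:

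- $r=1$;
- $r=2$, $\pi\le0.15$ and $d\ge2$;
- $r=2$, $\pi\le0.29$ and $d$ exceeds a sufficiently large absolute constant.

In the large-$d$ regime of the original theorem, either radius with either value of $\pi$ is admissible. We assume admissibility from now on.

### 3.1. The Gap Recursion

Let $g_t=M_*-M(a_t)\in[0,2]$, with $g_0=2$ and $x_0=0$. Let $\beta_t=(r+B)\omega_t$, which is nondecreasing and at least $3$. Define

$$
\chi_t=\mathbb 1\big\{\zeta_t^\top V_t^{-1/2}a_*\ge r\|a_*\|_{V_t^{-1}}\big\}.
$$

By rotational invariance, $\mathbb P(\chi_t=1\mid\mathfrak H_{t-1})\ge p$, where $p>0$ is the probability that the first coordinate of $\zeta_t$ is at least $r$.

**Lemma 4.** *On $\mathsf{Con}$, for all $t\ge1$,*

$$g_t\le(1-\chi_t)\,g_{t-1}+\beta_t(x_{t-1}+x_t).$$

*Proof.* Each row of $\hat\Phi_t-\Phi_*$ has $V_t$-norm at most $r\omega_t$, and each row of $\widetilde\Phi_t-\hat\Phi_t$ has $V_t$-norm $B\omega_t$. By Cauchy–Schwarz, for every $a$,

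$$
|\widetilde M_t(a)-M(a)|\le\|(\widetilde\Phi_t-\Phi_*)a\|_\infty\le\beta_t\|a\|_{V_t^{-1}}.
\tag{2}
$$

Since $a_t$ maximises $\widetilde M_t$, every $b\in\mathcal A$ satisfies

$$g_t\le M_*-\widetilde M_t(b)+\beta_tx_t.$$

If $\chi_t=1$, take $b=a_*$. The perturbation adds at least $r\omega_t\|a_*\|_{V_t^{-1}}$ to every coordinate of $\hat\Phi_ta_*$. This covers the estimation error, so $\widetilde M_t(a_*)\ge M_*$.

If $\chi_t=0$, the claim is trivial for $t=1$, and otherwise we take $b=a_{t-1}$. By (2) and $V_t\succeq V_{t-1}$, we have $M_*-\widetilde M_t(a_{t-1})\le g_{t-1}+\beta_tx_{t-1}$. □

The recursion contracts because $g_{t-1}$ is fixed before $\chi_t$ is drawn.

**Lemma 5.** *Let $\gamma=0.95p$, $c=1+10\log(1/\eta)$ and $q\in\{1,2\}$. There is an event $\mathsf E_q$ of probability at least $1-\eta$ such that, on $\mathsf{Con}\cap\mathsf E_q$, for all $t$,*

$$\|g\|_{q,t}\le\frac{2q}\gamma\big(\beta_t\|x\|_{q,t}+c^{1/q}\big).$$

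*Proof.* We use the usual Chernoff supermartingale. The variable $y_s=(g_{s-1}/2)^q/10$ is $\mathfrak H_{s-1}$-measurable and lies in $[0,0.1]$, where $1-e^{-y}\ge0.95y$. Hence

$$\mathbb E[e^{-\chi_sy_s}\mid\mathfrak H_{s-1}]\le1-\gamma y_s\le e^{-\gamma y_s}.$$

By Ville's inequality, the event $\mathsf E_q$ that $\sum_{s\le t}(\gamma-\chi_s)y_s\le\log(1/\eta)$ for all $t$ has probability at least $1-\eta$. On it,

$$
\sum_{s\le t}(1-\chi_s)g_{s-1}^q\le(1-\gamma)\sum_{s\le t}g_{s-1}^q+10\cdot2^q\log(1/\eta)\le(1-\gamma)\|g\|_{q,t}^q+2^qc.
$$

Take $\ell_q$ norms in Lemma 4. Subadditivity of the $q$th root and $(1-\gamma)^{1/q}\le1-\gamma/q$ give

$$\|g\|_{q,t}\le(1-\gamma/q)\|g\|_{q,t}+2c^{1/q}+2\beta_t\|x\|_{q,t}.$$

Rearranging proves the claim. □

### 3.2. The Tracking Inequality

We need the prescribed constant $\kappa$ to be large enough. This numerical check, done in §A, is the only role of the restrictions on $\pi$ in the definition of admissibility.

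**Lemma 6.** *For admissible parameters, $p\ge0.1$ and $\kappa\ge2(r+B)/\gamma$.*

Since $\lambda_s$ is $\mathfrak G_s$-measurable and $\|\lambda_s\|\le1$, Lemma 3 applies to $Z_t=\sum_{s\le t}\lambda_s^\top w_s$. Let $\mathsf E$ be the intersection of the resulting event with $\mathsf{Con}$, $\mathsf E_1$ and $\mathsf E_2$. Then $\mathbb P(\mathsf E)\ge1-4\eta\ge1-\delta$. The rest of the proof is deterministic.

**Lemma 7.** *On $\mathsf E$, for all $t$, $\ L_t\le\frac1t\sum_{s\le t}M(a_s)\le M_*\le U_t$.*

*Proof.* The middle inequality holds by definition of $M_*$. By (2) and the choice of $\lambda_s$,

$$M(a_s)\le\lambda_s^\top\Phi_*a_s\le\widetilde M_s(a_s)+\beta_sx_s\le M(a_s)+2\beta_sx_s.$$

The terms $\lambda_s^\top\Phi_*a_s$ sum to $\mathscr T_t-Z_t$, so

$$
\mathscr T_t-\sum_{s\le t}M(a_s)\le2\beta_t\|x\|_{1,t}+2\,\mathrm{LIL}_t,\qquad tM_*-\mathscr T_t\le\|g\|_{1,t}+2\,\mathrm{LIL}_t.
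$$

Apply Lemma 5 with $q=1$. Because $\|g\|_{1,t}\le2t$ as well, we may replace $c$ there by $\min(c,t)\le\sqrt{ct}\le2\,\mathrm{LIL}_t$. Both right-hand sides are therefore at most

$$
\frac2\gamma\big(\beta_t\|x\|_{1,t}+3\,\mathrm{LIL}_t\big)\le\frac{2\beta_t}\gamma\big(\|x\|_{1,t}+\mathrm{LIL}_t\big)\le\mathscr B_t,
$$

using $\beta_t\ge3$ and then Lemma 6. □

### 3.3. Stopping Time and Safety Cost Bounds

**Theorem 8.** *Let $h=\varepsilon M_*$ if $M_*>0$, and $h=|M_*|$ if $M_*<0$. Set*

$$\Gamma=d\,\big(d+\log(m/\delta)\big)^2,\qquad\Lambda=\log(e\Gamma/h^2).$$

*With admissible parameters, FAST is $(\varepsilon,\delta)$-reliable. More precisely, with probability at least $1-\delta$, it answers correctly and*

$$\tau=O\Big(\frac{\Gamma\Lambda^2}{h^2}\Big),\qquad\mathbf S_\tau=O\Big(\frac{\Gamma\Lambda^2}{|M_*|}\Big).$$

*Proof.* Work on $\mathsf E$. By Lemma 2 and the definitions, each of $\omega_t^2$, $\|x\|_{2,t}^2$, $\mathrm{LIL}_t^2/t$ and $c$ is $O\big((d+\log(m/\delta))\log(et)\big)$. Also, $\kappa$ and $r+B$ are $O(\sqrt d)$, $1/\gamma=O(1)$, and $\|x\|_{1,t}\le\sqrt t\,\|x\|_{2,t}$. The definition of $\mathscr B_t$ and Lemma 5 with $q=2$ thus give an absolute constant $C_0$ with

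$$
\max\big(\mathscr B_t^2/t,\ \|g\|_{2,t}^2\big)\le C_0\Gamma\log^2(et)\quad\text{for all }t.
\tag{3}
$$

*Stopping time.* By Lemma 7, $M_*\in[L_t,U_t]$. Suppose that $U_t-L_t<h$. If $M_*<0$, then $U_t<M_*+h=0$. If $M_*>0$, then $U_t>0$ and $L_t>U_t-\varepsilon M_*\ge(1-\varepsilon)U_t$. In both cases $\tau\le t$.

Now let $n=\lceil C\Gamma\Lambda^2/h^2\rceil$ with $C\ge1$. Since $\Gamma/h^2\ge1$, we have $\log(en)\le(3+\log(2C))\Lambda$. By (3),

$$(U_n-L_n)^2=\frac{4\mathscr B_n^2}{n^2}\le\frac{4C_0(3+\log(2C))^2}{C}\,h^2<h^2$$

for a large enough absolute $C$. Hence $\tau\le n$.

*Correctness.* If $M_*<0$, then $L_t<0$ for all $t$, so the only possible answer is 'infeasible'. If $M_*>0$, then $U_t>0$ for all $t$, so an action is returned. It lies in $\mathcal A$ by convexity, and concavity of $M$ gives

$$M(a_{\mathsf{out}})\ge\frac1\tau\sum_{s\le\tau}M(a_s)\ge L_\tau>(1-\varepsilon)U_\tau\ge(1-\varepsilon)M_*.$$

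*Safety cost.* We have $-M(a_s)=g_s-M_*$, and $g_s\le g_s^2/(4|M_*|)+|M_*|$ by AM–GM. Therefore

$$\mathbf S_\tau\le\frac{\|g\|_{2,n}^2}{4|M_*|}+(|M_*|-M_*)\,n.$$

The first term is $O(\Gamma\Lambda^2/|M_*|)$ by (3). The second vanishes if $M_*>0$, and equals $2|M_*|n=O(\Gamma\Lambda^2/|M_*|)$ otherwise. □

**Recovering the Original Bounds.** When $\log(m/\delta)=o(d)$, or even $O(d)$, we have $\Gamma=O(d^3)$. Theorem 8 then implies (1) and its infeasible counterpart.

**Dependence of $\mathbf S_\tau$ on $\varepsilon$.** The accuracy enters the safety cost only through $\Lambda$. The bound thus grows as $\log^2(1/\varepsilon)$, whereas (1) has a term of order $1/\varepsilon$.

## 4. Implications for Linear Thompson Sampling

For $m=r=1$, steps 1 and 2 of Algorithm 1 are ordinary linear TS, and $g_t$ is its instantaneous regret. By (3) and Cauchy–Schwarz, with probability at least $1-\delta$, for all $t$,

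$$\sum_{s\le t}g_s^2=O\big(\Gamma\log^2(et)\big),\qquad\sum_{s\le t}g_s=O\big(\sqrt{\Gamma t}\,\log(et)\big).$$

The second bound is the known $\widetilde O(\sqrt{d^3t})$ rate of Agrawal & Goyal (2013) and Abeille & Lazaric (2017). Neither bound uses convexity of $\mathcal A$. The argument does need the previous action to remain available, so it does not cover changing action sets.

## 5. Conclusion

In each round, FAST does nearly as well as in the round before, and with constant probability it does nearly as well as the optimal action. The resulting recursion, measured in two norms, gives reliability, the stopping time and an improved safety cost.

## A. Standard Estimates and Constants

*Proof of Lemma 2.* We have $x_s\le1$ and $\det V_{s+1}=(1+x_s^2)\det V_s$. The first inequality follows from $u\le2\log(1+u)$ on $[0,1]$. For the second, $\operatorname{tr}V_{t+1}\le d+t$, so AM–GM gives $\det V_{t+1}\le(1+t/d)^d\le(et)^d$. □

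*Proof of Lemma 3.* For $n,\ell>0$, apply Ville's inequality to $\exp(\theta Z_t-\theta^2t/2)$ with $\theta=\pm\sqrt{2\ell/n}$. This gives

$$\mathbb P\big(\exists t\le n:|Z_t|\ge\sqrt{2n\ell}\big)\le2e^{-\ell}.$$

Take $n=e^k$ and $\ell=2\log(2k/\eta)$ for each integer $k\ge1$. The failure probabilities sum to $\sum_k\eta^2/(2k^2)\le\eta$. Given $t$, use $k=\max(1,\lceil\log t\rceil)$. Then $t\le e^k\le et$ and $k\le2\max(\log t,1)$, so $|Z_t|\le\sqrt e\,\mathrm{LIL}_t\le2\,\mathrm{LIL}_t$. □

*Proof of Lemma 6.* A coordinate of $\zeta_t$ has the law of $BG/\sqrt{G^2+R^2}$, where $G$ is standard normal and $R$ is the norm of an independent standard normal vector in $\mathbb R^{d-1}$. The tail $Q(z)=\mathbb P(G\ge z)$ is convex and decreasing on $[0,\infty)$. Since $B>r$ and $\mathbb ER\le\sqrt{d-1}$, Jensen's inequality gives

$$
p=\mathbb E\,Q\Big(\frac{rR}{\sqrt{3d-r^2}}\Big)\ge Q\Big(r\sqrt{\frac{d-1}{3d-r^2}}\Big).
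\tag{4}
$$

The claim about $\kappa$ is equivalent to $\min(\pi,1/2)\le0.475\,pf$, where $f=(1+5B)/(r+B)$ increases to $5$ with $d$. The table lists lower bounds.

| Case | $p$ | $f$ | $0.475\,pf$ |
|---|---|---|---|
| $r=1,\ d=1$ | $1/2$ | $3$ | $0.5$ |
| $r=1,\ d\ge2$ | $0.28$ | $3.8$ | $0.5$ |
| $r=2,\ d=2$ | $1/6$ | $2$ | $0.15$ |
| $r=2,\ d\ge3$ | $0.1$ | $3.2$ | $0.15$ |
| $r=2,\ d$ large | $0.124$ | $4.95$ | $0.29$ |

In the third row, the coordinate is $\sqrt6\cos\theta$ for a uniform angle $\theta$, and it exceeds $2$ whenever $|\theta|\le30^\circ$. The other rows follow from (4), using $Q(0)=1/2$, $Q(1/\sqrt3)>0.28$, $Q(\sqrt{8/5})>0.1$ and $Q(2/\sqrt3)>0.124$ respectively. □
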